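\documentclass{llncs}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithmic}
\usepackage{algorithm}
\newcommand{\tbr}{d_{\mathrm{TBR}}}
\newcommand{\spr}{d_{\mathrm{SPR}}}
\newcommand{\rspr}{d_{\mathrm{rSPR}}}
\newcommand{\rep}{\mathrm{rep}}

\begin{document}
\mainmatter

\title{Subtree rearrangement distances between binary phylogenies embed in $\ell_1$ with constant distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Embedding subtree rearrangement distances}
\institute{}
\maketitle

\begin{abstract}
We show that the SPR and TBR distances between binary phylogenies on the same $n$ taxa equal, up to constant factors, a simple sum: each pair of taxa whose path lengths $L$ and $L'$ in the two trees differ contributes $2^{-L}+2^{-L'}$. These NP-hard distances therefore embed in $\ell_1$ with distortion independent of $n$. With shared randomness, $O(n)$ arithmetic operations reduce a tree to $O(\log n)$ bits, and two such sketches give the distance within a constant factor, with probability $0.99$. For rooted binary trees, we give a random lossless code whose Hamming distance is never below the rooted SPR distance, and is at most 23 times that distance in expectation. Finally, given a guide tree at TBR distance $k$ from an unknown phylogeny, we reconstruct the phylogeny from an expected $O(n+k\log n)$ error-free quartet queries, which is optimal for $1\le k\le n/2$.
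\end{abstract}

\section{Introduction}

Rearrangement distances compare two phylogenies by counting the operations needed to turn one into the other. The standard operations that move a whole subtree are subtree prune and regraft (SPR) and tree bisection and reconnection (TBR). They model recombination and lateral transfer, and they are the steps of common tree search programs. The resulting distances are NP-hard to compute. Distances that count local disagreements, such as conflicting quartets or splits, are much easier to use, because they treat each tree as a vector that can be hashed, compressed or indexed on its own.

Brown and Truszkowski~\cite{BT} connected the two kinds of distance in their analysis of error-tolerant quartet reconstruction. They showed that trees with few conflicting quartets are a few taxon reinsertions apart. Counting quartets cannot measure rearrangements accurately, though: one SPR move may change only $n-3$ quartets, or a constant fraction of all of them. Is there some other count of local disagreements that does?

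We show that there is, for all binary phylogenies on a common set of taxa. Give a pair of taxa weight $2^{1-L}$ in a tree where its path has $L$ edges. Let $W(T,T')$ be the total weight, in both trees, of the pairs whose path lengths in $T$ and $T'$ differ. Our main theorem is that
\[
\tfrac18\,W(T,T')\;\le\;\tbr(T,T')\;\le\;7\,W(T,T').
\]
Since $W$ is an $\ell_1$ distance, the TBR and SPR distances embed in $\ell_1$ with constant distortion. We obtain the same conclusion for rooted SPR by a second construction. We know of no earlier embedding of any of these distances in $\ell_1$ with distortion independent of $n$.

After reviewing related work and giving definitions, we prove the theorem for unrooted trees. We then use it to estimate distances within a constant factor from short random sketches, to search collections of trees, and to follow a tree as it is rearranged. Next, we treat rooted trees. Finally, we return to quartet reconstruction, and show that with error-free queries a good guide tree removes the need for $n\log n$ of them.

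\section{Related work}

Allen and Steel~\cite{AS} and Bordewich and Semple~\cite{BS} characterized the TBR and rooted SPR distances by agreement forests. Both are NP-hard, as is unrooted SPR~\cite{Hickey}. Whidden and Zeh~\cite{WZ} gave linear-time 3-approximations for TBR and rooted SPR, and the rooted distance has a 2-approximation~\cite{Olver}. For one pair of trees, these ratios are better than ours. However, the algorithms work on both trees together, and do not assign a vector to each tree. Jones {\it et al.}~\cite{JKS} showed that TBR distance is within a constant factor of parsimony distance, which is a maximum over exponentially many characters rather than a sum.

Vector encodings of phylogenies have been proposed by Chauve {\it et al.}~\cite{CCZ} and Richman {\it et al.}~\cite{OLA}, among others. They name internal nodes using a fixed order of the taxa. Richman {\it et al.} compare their encoding with SPR distance, and show that a single move can change it greatly. Our rooted code uses the same kind of naming, but the priority of a taxon is random and depends on its depth. It is sampled with exponential clocks, a device familiar from rounding algorithms~\cite{BNS}.

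Comparing trees by their path lengths is an old idea~\cite{SP}. The weights $2^{1-L}$ are those of Pauplin's formula for tree length~\cite{Pauplin}, which Semple and Steel~\cite{SS} explained using random circular orders. The weight vectors are the vertices of the balanced minimum evolution polytope, and Haws {\it et al.}~\cite{HHY} showed that SPR neighbours are adjacent on it. It is also known that $2n-3$ suitable path lengths determine a tree; see Dress {\it et al.}~\cite{DHS}. Our main lemma is an error-tolerant form of this fact. In a statistical setting, Roch and Sly~\cite{RS} showed that Cavender--Farris models with short, discretized branches become easier to distinguish as a TBR-like distance between them grows.

For permutations, block rearrangement distances embed in $\ell_1$ with constant distortion, by recording which symbols are adjacent~\cite{CMS}. The obstacle for phylogenies is that internal nodes have no labels, so their adjacencies cannot be recorded directly. For ordered trees under edits and subtree moves, Garofalakis and Kumar~\cite{GK} obtained polylogarithmic distortion. Our sketches follow the second moment method of Alon {\it et al.}~\cite{AMS}.

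\section{Definitions}

A {\em phylogeny} is an unrooted tree whose internal nodes have degree three and whose leaves are a set of taxa. The phylogenies we compare share the same $n\ge4$ taxa. For a set $B$ of taxa, $T[B]$ is the smallest subtree of $T$ containing $B$, and $T|B$ is $T[B]$ with its nodes of degree two suppressed. A {\em rooted phylogeny} has a distinguished taxon $\rho$, and its edges are directed away from $\rho$.

A metric $d$ {\em embeds in $\ell_1$ with distortion $C$} if its points can be mapped to vectors whose $\ell_1$ distances lie between $d$ and $Cd$. In running times, an arithmetic operation has unit cost.

\subsection{Rearrangements}

A {\em TBR move} deletes an edge and suppresses nodes of degree two, leaving two smaller phylogenies. It then subdivides an edge in each and joins the two new nodes; a part consisting of one taxon is joined at that taxon. In an {\em SPR move}, one of the parts is joined at the place where it was cut. In a {\em rooted SPR move}, this must be the part not containing $\rho$. The distances $\tbr$, $\spr$ and $\rspr$ count the fewest moves of each kind that turn one tree into the other.

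\begin{definition}
An {\em agreement forest} for $T$ and $T'$ is a partition of the taxa into blocks such that:
\begin{enumerate}
\item $T|B=T'|B$ for each block $B$.
\item The subtrees $T[B]$ are node-disjoint, and so are the subtrees $T'[B]$.
\end{enumerate}
For rooted phylogenies, $T|B$ and $T'|B$ must be equal as rooted trees, where the top node of each spanning subtree is kept as its root.
\end{definition}

The smallest agreement forest has $\tbr(T,T')+1$ blocks for unrooted phylogenies~\cite{AS}, and $\rspr(T,T')+1$ blocks for rooted ones~\cite{BS}. Also, $\tbr\le\spr\le2\,\tbr$~\cite{AS}.

\subsection{Path weights}

Let $L_T(u,v)$ be the number of edges between nodes $u$ and $v$ of $T$. The {\em weight} of an unordered pair of distinct taxa is $w_T(a,b)=2^{1-L_T(a,b)}$.

\begin{definition}
A pair $\{a,b\}$ is {\em bad} for $T$ and $T'$ if $L_T(a,b)\ne L_{T'}(a,b)$, and {\em good} otherwise. We write
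\[
W(T,T')=\sum_{\{a,b\}\ \mathrm{bad}}\bigl(w_T(a,b)+w_{T'}(a,b)\bigr).
\]
\end{definition}

Map $T$ to the vector with one coordinate for each pair $\{a,b\}$ and each length $L<n$, whose value is $2^{1-L}$ if $L_T(a,b)=L$ and zero otherwise. Then $W$ is exactly the $\ell_1$ distance between these vectors. In particular, it obeys the triangle inequality.

\begin{lemma}
\label{lem-kraft}
In any phylogeny, the pairs whose paths use a given edge have total weight $1$.
\end{lemma}

\begin{proof}
Let the edge be $uv$. Walk from $u$ away from $v$, choosing fairly between the two onward edges at each internal node. The walk ends at taxon $a$ with probability $2^{-L_T(u,a)}$, so these numbers sum to $1$ over the taxa on the side of $u$. The same holds for $v$. A pair separated by the edge has weight $2^{-L_T(u,a)}2^{-L_T(v,b)}$, and summing gives $1$.
\qed
\end{proof}

\section{An embedding for unrooted trees}

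\begin{theorem}
\label{thm-main}
For any two binary phylogenies $T$ and $T'$ on the same taxa, with $W=W(T,T')$,
\[
\tfrac18W\le\tbr(T,T')\le7W
\qquad\text{and}\qquad
\tfrac15W\le\spr(T,T')\le14W .
\]
Thus, the TBR and SPR distances embed in $\ell_1$ with distortion $56$ and $70$, respectively. The weight vectors themselves satisfy
\[
\tfrac14\|w_T-w_{T'}\|_1\le\tbr(T,T')\le21\,\|w_T-w_{T'}\|_1 .
\]
\end{theorem}

We first show that one move changes the weights very little. For the harder direction, we pick $2n-3$ pairs of taxa at random, and build a small agreement forest whenever few of them are bad.

\subsection{The effect of one move}

\begin{lemma}
\label{lem-move}
If $T$ and $T'$ differ by one TBR move, then $W(T,T')\le8$ and $\|w_T-w_{T'}\|_1\le4$. If they differ by one SPR move, then $W(T,T')\le5$.
\end{lemma}

\begin{proof}
Let $A$ and $B$ be the two smaller phylogenies in the move. By Lemma~\ref{lem-kraft}, the pairs with one taxon in each have total weight $1$ in $T$ and $1$ in $T'$. They contribute at most $2$ to either sum.

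Suppose $A$ has at least two taxa, and is joined to $B$ at its edge $e$ in $T$ and at its edge $e'$ in $T'$. A pair in $A$ is bad only if its path in $A$ uses exactly one of $e$ and $e'$. Its two weights are then $w_A(a,b)$ and $w_A(a,b)/2$. By Lemma~\ref{lem-kraft}, such pairs have total weight at most $2$ in $A$. They contribute at most $3$ to $W$, and at most $1$ to $\|w_T-w_{T'}\|_1$.

The same bounds hold for $B$. In an SPR move, one of the parts contains no bad pair.
\qed
\end{proof}

\subsection{Choosing pairs to test}
\label{sec-pairs}

Root $T$ at any taxon $\rho$, and let $r$ be the child of $\rho$. A {\em selection} picks one child of each internal node. For $v\ne\rho$, the {\em representative} $\rep(v)$ is the taxon reached from $v$ by following selected children; a leaf represents itself. To each internal node $v$ we assign three taxa:
\[
a_v=\rep(v),\quad
b_v=\rep(\text{unselected child of }v),\quad
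c_v=\rep(\text{sibling of }v),
\]
except that $c_r=\rho$. One lies in each of the three directions from $v$, as in the node queries of~\cite{BT}.

Call $\{a_v,b_v\}$ the {\em main pair} of $v$, and $\{b_v,c_v\}$ a {\em side pair} of $v$. If $v\ne r$, the remaining pair $\{a_v,c_v\}$ is the main pair of the parent of $v$. We count $\{a_r,c_r\}$ as a second side pair of $r$.

\begin{lemma}
\label{lem-prob}
Suppose each internal node selects a child uniformly and independently. The expected number of times that $\{a,b\}$ occurs is at most $2w_T(a,b)$ as a main pair, and at most $4w_T(a,b)$ as a side pair.
\end{lemma}

\begin{proof}
If $a$ is a taxon below $v$, then $\Pr[\rep(v)=a]=2^{-L_T(v,a)}$. If $v$ is internal, $\Pr[b_v=a]$ has the same value.

Suppose neither $a$ nor $b$ is $\rho$. Let $u$ be their lowest common ancestor, with child $v$ above $a$ and child $v'$ above $b$. The pair can be the main pair only of $u$, and this has probability
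\[
2^{-L_T(v,a)}\,2^{-L_T(v',b)}=2w_T(a,b).
\]
It can be a side pair only of $v$ or $v'$. Each of these has the same probability $2w_T(a,b)$ if the node in question is internal.

A pair $\{a,\rho\}$ is never a main pair. It is a side pair when $a$ is $a_r$ or $b_r$, which has probability $2\cdot2^{-L_T(r,a)}=2w_T(a,\rho)$.
\qed
\end{proof}

\subsection{Few bad pairs give a small agreement forest}

\begin{lemma}
\label{lem-forest}
Fix any selection in $T$. If $M$ main pairs and $M'$ side pairs are bad for $T$ and $T'$, counted with multiplicity, then $\tbr(T,T')\le3M+2M'$.
\end{lemma}

\begin{proof}
Delete from $T$ every internal node with a bad main pair, together with its edges. Also delete the edge entering every internal node with a bad side pair. The resulting forest $F$ contains all the taxa, and
\[
\beta:=\sum_{v\in F}\bigl(\deg_T(v)-\deg_F(v)\bigr)\le3M+2M'.
\]
We will copy each component of $F$ into $T'$, and then remove the overlaps between the copies. This will leave an agreement forest with at most $\beta+1$ blocks.

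\medskip\noindent{\it Mapping the nodes.}
Let $f$ send each taxon to itself. For an internal node $v$ of $T$ that remains in $F$, let $f(v)$ be the node on the path from $a_v$ to $b_v$ in $T'$ at distance $L_T(a_v,v)$ from $a_v$. The main pair of $v$ is good, so this node exists, is internal, and is at distance $L_T(b_v,v)$ from $b_v$. In particular, $\deg_{T'}(f(v))=\deg_T(v)$ for every node of $F$.

\medskip\noindent{\it Mapping the edges.}
Consider an edge of $F$ from a parent $u$ to a child $v$. We claim that:
\begin{enumerate}
\item If $v$ is internal, then the paths in $T'$ from $f(v)$ to $a_v$, $b_v$ and $c_v$ start with three different edges, and $f(u)$ is the neighbour of $f(v)$ towards $c_v$.
\item If $u$ is internal, then $f(v)$ is the neighbour of $f(u)$ towards $\rep(v)$.
\end{enumerate}
If $v$ is a leaf, it belongs to the main pair of $u$ and is at distance one from $u$. The second claim then follows from the definition of $f(u)$.

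Suppose $v$ is internal. Its main and side pairs are good, because the edge $uv$ was kept. The pair $\{a_v,c_v\}$ is also good, since it is either the main pair of $u$ or a side pair of $r=v$. Three taxa span three paths meeting at a centre, and their pairwise distances determine the lengths of these paths. For $a_v,b_v,c_v$, the lengths are therefore the same in both trees, and the centre in $T'$ is $f(v)$.

If $u=\rho$, the path from the centre to $c_v=\rho$ has one edge, which proves the first claim. Otherwise, $f(u)$ is by definition the node on the path from $a_v$ to $c_v$ at distance $L_T(a_v,v)+1$ from $a_v$. This is the node just after $f(v)$. As $a_v=\rep(v)$, both claims follow.

Now, consider the edges of $F$ at an internal node $v$. By the claims, its child edges map to the edges at $f(v)$ leading towards $a_v$ and $b_v$, and its parent edge maps to the third edge at $f(v)$, whenever these edges are in $F$. So $f$ sends a path in $F$ to a walk that never immediately reverses an edge. In a tree, such a walk is a path. Hence, $f$ maps each component of $F$ isomorphically onto a subtree of $T'$.

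\medskip\noindent{\it Removing overlaps.}
Let the components be $C_0,\dots,C_q$, with $\rho\in C_0$, and root $T'$ at $\rho$. Since $f$ preserves degrees, the number of edges of $T'$ with exactly one end in $f(C_i)$ is $\sum_{v\in C_i}(\deg_T(v)-\deg_F(v))$. These numbers sum to $\beta$. For each $i\ge1$, exactly one such edge enters $f(C_i)$ from above, and for $i=0$ none does. Call the others {\em exits} of $f(C_i)$. In total, there are $\beta-q$ exits.

The {\em owner} of a node of $T'$ is the smallest $i$ for which $f(C_i)$ contains it, if there is one. A {\em piece} is a maximal connected set of nodes with the same owner. The pieces are disjoint subtrees of $T'$. A piece with owner $i$ is the isomorphic image of a subtree of $C_i$, and these subtrees are disjoint in $T$. Every taxon lies in a piece, and $f$ fixes taxa and sends internal nodes to internal nodes. The nonempty taxon sets of the pieces thus form an agreement forest.

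It remains to count the pieces. Consider one with owner $i$ and top node $x$. At most $q+1$ pieces have the property that $x$ is the top node of $f(C_i)$. For any other piece, the parent $y$ of $x$ lies in $f(C_i)$ but not in the piece, so it has an owner $j<i$. The node $x$ is not in $f(C_j)$, since its owner is $i$. Therefore, $yx$ is an exit of $f(C_j)$. Different pieces give different exits, so there are at most $(q+1)+(\beta-q)=\beta+1$ pieces.
\qed
\end{proof}

We now have all the parts of Theorem~\ref{thm-main}.

\begin{proof}[of Theorem~\ref{thm-main}]
The three lower bounds on distance follow from Lemma~\ref{lem-move} and the triangle inequality.

For the upper bounds, apply Lemma~\ref{lem-forest} to a random selection and take expectations. By Lemma~\ref{lem-prob},
\[
\tbr(T,T')\le\sum_{\{a,b\}\ \mathrm{bad}}(3\cdot2+2\cdot4)\,w_T(a,b)
=14\sum_{\{a,b\}\ \mathrm{bad}}w_T(a,b).
\]
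The same holds with $w_{T'}$ in place of $w_T$. Averaging the two gives $\tbr\le7W$, and so $\spr\le14W$. Finally, the two weights of a bad pair differ by a factor of at least two, so their sum is at most three times their difference. This gives $W\le3\|w_T-w_{T'}\|_1$.
\qed
\end{proof}

\subsection{Other weights and other moves}

The base $1/2$ is the only one that works. Suppose we used the vector with entries $\lambda^{L_T(a,b)}$, for fixed $0<\lambda<1$. Exchange two subtrees across an internal edge, which is one SPR move. In a caterpillar, this moves the vector by $\Theta(1)$. If the four subtrees around the edge are complete binary trees of height $h$, so that $n=2^{h+2}$, it moves the vector by $4^{h+1}\lambda^{2h+2}(1-\lambda)=\Theta((2\lambda)^{2h})$. Unless $\lambda=1/2$, the distortion is $n^{\Omega(1)}$.

It also matters that whole subtrees can move. Consider the taxon reinsertions of~\cite{BT}, which move one leaf at a time. Represent a permutation of $m$ taxa by a caterpillar that lists $m$ fixed taxa, then the permutation, and then $m$ more fixed taxa. After fewer than $m$ reinsertions, some fixed taxon at each end is unmoved, and quartets containing these two show that the unmoved middle taxa keep their order. So the reinsertion distance between two such caterpillars equals the Ulam distance between the permutations, the fewest single-element moves turning one into the other. Andoni and Krauthgamer~\cite{AK} proved that this distance needs distortion $\Omega(\log m/\log\log m)$ in $\ell_1$.

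\section{Shrinking the vectors to $O(\log n)$ bits}

Our vectors have $\binom n2$ nonzero entries, but we can project them at random without writing them down. In this section, all trees use the same random choices, and the trees do not depend on those choices. We state the results for TBR; they hold for SPR with another factor of two.

\begin{theorem}
\label{thm-sketch}
For $0<\delta<1/2$, each binary phylogeny on $n$ taxa can be reduced, in $O(n\log(1/\delta))$ time, to a sketch of $O(\log n\log(1/\delta))$ bits. From the sketches of $T$ and $T'$ alone, we can compute a number that lies between $\tbr(T,T')$ and $60\,\tbr(T,T')$ with probability at least $1-\delta$.
\end{theorem}

Choose an independent uniform sign $x_a$ for each taxon and a uniform angle $\theta$. Let $z$ be the complex number $e^{\mathrm{i}\theta}/\sqrt2$, and define
\[
s(T)=\sum_{\{a,b\}}x_ax_b\,z^{L_T(a,b)-1}.
\]
Algorithm~\ref{alg-sketch} computes $s(T)$ in $O(n)$ time. It maintains $g(v)=\sum_a x_az^{L_T(v,a)}$, summed over the taxa below $v$, and adds each pair at its lowest common ancestor.

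\begin{algorithm}
\caption{Project($T,x,z$)}
\label{alg-sketch}
\begin{algorithmic}
\STATE Root $T$ at a taxon $\rho$ with child $r$. Set $s=0$, and $g(a)=x_a$ for each taxon $a$.
\FORALL{internal nodes $v$, from the bottom up, with children $v_1$ and $v_2$}
\STATE Set $g(v)=z\,(g(v_1)+g(v_2))$, and add $z\,g(v_1)g(v_2)$ to $s$.
\ENDFOR
\RETURN $s+x_\rho\,g(r)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem-moments}
Let $Y=|s(T)-s(T')|^2$ and $W=W(T,T')$. Then $E[Y]=W$ and $E[Y^2]\le324\,W^2$.
\end{lemma}

\begin{proof}
Write $s(T)-s(T')=\sum\gamma_{ab}x_ax_b$. For a good pair, $\gamma_{ab}=0$. For a bad pair, $\gamma_{ab}$ is the difference of two distinct powers of $z$. The average of $|\gamma_{ab}|^2$ over $\theta$ is then $w_T(a,b)+w_{T'}(a,b)$, and its maximum is at most twice that. The products $x_ax_b$ are orthonormal, so $E[Y\mid\theta]=\sum|\gamma_{ab}|^2$. This has mean $W$ and never exceeds $2W$.

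Bonami's lemma states that a real polynomial $P$ of degree two in independent uniform signs has $E[P^4]\le81\,E[P^2]^2$~\cite[Chapter 9]{OD}. Apply it to the real and imaginary parts. By the triangle inequality for root mean squares, $E[Y^2\mid\theta]^{1/2}\le9\,E[Y\mid\theta]\le18W$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm-sketch}]
The sketch consists of $O(\log(1/\delta))$ groups of independent copies of $s(T)$, each group of a large constant size. By Lemma~\ref{lem-moments} and Chebyshev's inequality, the mean of $Y$ in a group is within $W/60$ of $W$ with probability at least $3/4$. By the Chernoff bound, so is the median of the means, with probability at least $1-\delta$.

We round each copy to a grid of small constant spacing. This changes the square root of each mean by at most a small constant. Distinct trees have $W\ge1/7$ and equal trees have equal sketches, so the estimate $\widehat W$ remains within $W/30$ of $W$. As $|s(T)|\le n^2$, each copy takes $O(\log n)$ bits. We return $7\cdot\frac{30}{29}\widehat W$. By Theorem~\ref{thm-main}, this is at least $\tbr$ and at most $56\cdot\frac{31}{29}\tbr\le60\,\tbr$.
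\qed
\end{proof}

\subsection{Searching and updating}

\begin{corollary}
A collection of $N\ge2$ binary phylogenies on the same $n$ taxa can be stored in polynomial space, so that the following holds for each query phylogeny. In $O(n\log N+\log^{O(1)}N)$ time, and with probability at least $2/3$, we find a member whose TBR distance from the query is within a constant factor of the smallest.
\end{corollary}

\begin{proof}
Represent each tree by $t=O(\log N)$ independent copies of $s(T)/\sqrt t$, viewed as a point of $\mathbb R^{2t}$. The squared distance between two points is the mean of $t$ copies of $Y$. By the lower tail bound for sums of nonnegative variables, it is below $W/2$ with probability at most $\exp(-tW^2/(8E[Y^2]))\le e^{-t/2592}$. We choose $t$ so that, with probability at least $0.9$, this happens for no member and the query. By Markov's inequality, the squared distance to the nearest member is at most $10W$ with probability at least $0.9$.

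Kushilevitz {\it et al.}~\cite{KOR} give a polynomial-size structure that finds a 2-approximate Euclidean nearest neighbour, with probability at least $0.9$, in time polynomial in the dimension and $\log N$. Theorem~\ref{thm-main} completes the proof.
\qed
\end{proof}

\begin{corollary}
After preprocessing, the sketch of Theorem~\ref{thm-sketch} can be maintained in $O(\log n\log(1/\delta))$ time per TBR move.
\end{corollary}

\begin{proof}
A top tree~\cite{Top} divides a tree recursively into subtrees with at most two border nodes, much like the search tree of~\cite{BT}. It handles an edge insertion or deletion in $O(\log n)$ time, with $O(\log n)$ splits and merges of subtrees that share one node. A TBR move takes $O(1)$ such updates.

For each subtree, store the sum of the terms of $s(T)$ over pairs inside it. For each border node $u$, store the sum of $x_az^{L_T(u,a)}$ over its taxa. If it has two border nodes $u$ and $u'$, store $z^{L_T(u,u')}$. In a merge, every path between the two parts passes through the shared node, so the new values follow from the old ones in $O(1)$ operations.
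\qed
\end{proof}

\section{Accounting for the root}

Rooted SPR distance is not controlled by TBR distance. Reversing the order of a rooted caterpillar takes one TBR move, but $\Omega(n)$ rooted SPR moves. We handle it with a second construction, which has the added advantage that it never underestimates the distance.

\begin{theorem}
\label{thm-rooted}
There is a random encoding of the rooted binary phylogenies on $n$ taxa (including $\rho$) as strings of length $2n-2$ over $O(n)$ symbols, with $O(n)$-time encoding and decoding. For any $T$ and $T'$, the Hamming distance $H(T,T')$ between their codes satisfies
\[
H(T,T')\ge\rspr(T,T')\ \text{ always},\qquad
E[H(T,T')]\le23\,\rspr(T,T').
\]
Thus, rooted SPR distance embeds in $\ell_1$ with distortion $23$.
\end{theorem}

We make the selections of Section~\ref{sec-pairs} in a coordinated way for all trees. Give each taxon $a\ne\rho$ an independent exponential variable $\xi_a$ of rate $1$, called its {\em key}. Each internal node selects the child with the smaller key, and takes twice that key as its own. Ties have probability zero.

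Then $\rep(v)$ minimizes $2^{L_T(v,a)}\xi_a$ over the taxa $a$ below $v$. These are independent exponential variables with rates $2^{-L_T(v,a)}$, which sum to $1$. Hence, for any descendant $u$ of $v$,
\begin{equation}
\label{eq-clock}
\Pr[\rep(v)\text{ lies in the subtree of }u]=2^{-L_T(v,u)}.
\end{equation}

We name each leaf by its taxon, and each internal node $v$ by a marked copy $\widehat{b_v}$ of the taxon that loses at $v$. A taxon loses at most once, so the names are distinct. The code has one position for each name $a$ or $\hat a$ with $a\ne\rho$. It holds the name of the parent of the node with that name, or a blank for the one name that is unused.

\begin{lemma}
\label{lem-rooted}
If $T$ and $T'$ differ by one rooted SPR move, then $E[H(T,T')]\le23$.
\end{lemma}

\begin{proof}
Let $X$ be the moved subtree, and $U$ the rooted phylogeny left after pruning it. The tree $T$ attaches $X$ to a new node $p$ on an edge $e$ of $U$, and $T'$ attaches it on an edge $e'$. Names depend only on the subtree below a node, so those inside $X$ do not change.

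Compare $T$ with $U$. Only the internal ancestors $v_1,v_2,\dots$ of $p$, listed upwards, can have different names in these two trees. Let $u$ be the lower end of $e$, and take $j\ge2$. Suppose that $\rep(v_{j-1})$ lies outside the subtree of $p$ in $T$, and outside the subtree of $u$ in $U$. All other taxa below $v_{j-1}$ have the same depth in both trees. So $v_{j-1}$ has the same representative and key in both, and $v_j$ has the same name. By~(\ref{eq-clock}), the supposition fails with probability at most $2\cdot2^{-(j-1)}$. The expected number of renamed nodes is thus at most $1+\sum_{j\ge2}2^{2-j}=3$.

The same bound holds between $T'$ and $U$. In expectation, at most six nodes of $U$ have different names in $T$ and $T'$. An edge of $T$ appears in $T'$ with the same names at its ends, unless it touches one of these nodes, touches $p$, or is $e'$. This excludes at most $18+3+1=22$ edges in expectation. Each position where the codes differ corresponds to such an edge, or is the blank position of $T$.
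\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm-rooted}]
One pass up the tree computes the code, and the code lists the edges of the tree. The upper bound follows from Lemma~\ref{lem-rooted} and the triangle inequality.

For the lower bound, identify nodes of $T$ and $T'$ that have the same name. At most $H(T,T')$ directed edges of $T$ are missing from $T'$. Deleting them leaves at most $H(T,T')+1$ components. Those that contain taxa are disjoint directed subtrees of both trees, so their taxon sets form a rooted agreement forest.

Finally, $E[H]$ is a convex combination of finitely many Hamming distances, and so it is an $\ell_1$ distance.
\qed
\end{proof}

For example, suppose that one party holds $T$, another holds $T'$, and they share the keys and know that $\rspr(T,T')\le k$. With probability at least $0.9$, their codes differ in at most $230k$ positions. A Reed--Solomon syndrome of $O(k\log n)$ bits then lets the second party recover $T$ exactly, in polynomial time.

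\section{Reconstruction from a guide tree}

We return to the problem of finding an unknown phylogeny $T$ from quartet queries, each of which returns the restriction of $T$ to four taxa. With no prior information, this takes $\Theta(n\log n)$ queries~\cite{BT}. Suppose instead that we have a guide tree $G$ on all of the taxa, such as the tree of another gene.

\begin{theorem}
\label{thm-guide}
Assume that quartet queries are error-free. A polynomial-time randomized algorithm, given $G$, always returns $T$ and asks at most $4n+16k\lceil\log_2 2n\rceil$ queries in expectation, where $k=\tbr(G,T)$ need not be known. For $1\le k\le n/2$, any algorithm that succeeds with probability at least $2/3$ on every $T$ within distance $k$ of $G$ needs $\Omega(n+k\log n)$ expected queries on some such $T$.
\end{theorem}

We insert the taxa one at a time, as in~\cite{BT}. A {\em node query} at an internal node of the current tree asks about the new taxon and one taxon from each of the three directions. It tells us which direction contains the edge where the new taxon belongs.

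There are two ways to find that edge. We can {\em walk} from a leaf, following the answers until one points back along our last edge or points to a leaf. Or we can {\em search}, by querying a centroid of the subtree of remaining candidate edges. This reduces $m$ candidates to at most $\lceil m/2\rceil$, so a search takes at most $\lceil\log_2 2n\rceil$ queries.

\begin{algorithm}
\caption{GuidedReconstruct($G$)}
\begin{algorithmic}
\STATE Root $G$ and make a uniformly random selection, as in Section~\ref{sec-pairs}.
\STATE Start with the phylogeny on $\{\rho,a_r,b_r\}$.
\FORALL{internal nodes $v\ne r$ of $G$, from the top down}
\STATE Walk from $a_v$ to find the edge for $b_v$, using at most $L_G(a_v,b_v)$ queries.
\STATE If the walk has not finished, find the edge by a search.
\STATE Attach $b_v$ to the edge found.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proof}[of Theorem~\ref{thm-guide}]
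When we reach $v$, the taxon $a_v$ is present, since it belongs to the main pair of the parent of $v$. Each taxon other than $\rho$ and $a_r$ equals $b_v$ for exactly one $v$. So every taxon is inserted, and the algorithm returns $T$.

By Lemmas~\ref{lem-kraft} and~\ref{lem-prob}, each edge of $G$ lies on the paths of at most two main pairs in expectation. The walks therefore use at most $2(2n-3)$ expected queries.

A complete walk queries the existing internal nodes between $a_v$ and the new attachment point, and at most one more. It needs fewer than $L_T(a_v,b_v)$ queries. Hence, we search only when the main pair of $v$ is bad for $G$ and $T$. By Lemma~\ref{lem-prob} and Theorem~\ref{thm-main}, the expected number of bad main pairs is at most $2W(G,T)\le16k$.

For the lower bound, take each of the $n-3$ internal edges $e$ of $G$, and form $G_e$ by exchanging two subtrees across it. A quartet distinguishes $G$ from $G_e$ only if its middle path in $G$ is exactly $e$. When $T=G$, the algorithm must ask such a quartet with probability at least $1/3$ for each $e$. This takes at least $(n-3)/3$ expected queries.

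Next, remove $k$ fixed taxa from $G$ and reinsert them in every possible way. This gives at least $(n-3)^k$ trees within distance $k$. For fixed random choices, an algorithm identifies at most $3^Q$ trees within $Q$ queries. By Markov's inequality, it still succeeds with probability at least $1/2$ if stopped at six times its worst expected number of queries. That number must therefore be $\Omega(k\log n)$.
\qed
\end{proof}

\section{Conclusion}

We have shown that the TBR, SPR and rooted SPR distances between binary phylogenies embed in $\ell_1$ with constant distortion. For unrooted trees, the distance is given up to a constant factor by a weighted count of the pairs of taxa whose path lengths differ. As a result, trees can be sketched and indexed one at a time, as they can for the split distance.

Several questions remain. We have not tried to find the best constants, and we have not measured how closely $W$ follows the rearrangement distances on biological trees. Our lossless code uses the root, and we do not know whether unrooted trees have a code of linear length with the same guarantees. It would also be useful to handle multifurcating trees, and to learn how much a guide tree helps when quartet queries can err.

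\end{document}
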